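# Critical Growth Rates for Robbins Monro Algorithms with Projections on an Unbounded Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence and the central limit theorem for projected Robbins Monro algorithms are usually proved under a linear growth condition. I show how far this condition can be relaxed, for steps $\gamma/(n+1)^\alpha$ with $1/2<\alpha\le 1$ and a continuous mean field satisfying the usual sign condition. The answer depends on the shape of the convex constraint set at infinity.

If the set recedes in a single direction and the noise grows at most linearly, an explicit function of the width of the set gives the critical growth of the mean field, up to a factor at most 2. Its order is $|\theta|^{\alpha+1/2}$ for a paraboloid and $|\theta|^{2\alpha}$ for a half-cylinder. If only the total second moment is controlled, these two sets allow just a logarithmic gain, decided by an integral test. For sets receding in several directions, the critical growth of the root mean square is $|\theta|(\log|\theta|)^\alpha$, with an exact constant depending on the angle of the recession cone. Each threshold comes with an example which escapes to infinity with positive probability.

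**Key words:** stochastic approximation, projection, growth condition, recession cone, central limit theorem.

## 1 Introduction

Since [Blum, 1954] and [Gladyshev, 1965], the almost sure convergence of the Robbins Monro algorithm has mostly been proved for observations $U(\theta,Z)$ such that
$$\mathbb E|U(\theta,Z)|^2\le K(1+|\theta-\theta^*|^2). \tag{1}$$
Conditions of this type remain standard, see [Nguyen et al., 2026] and [Vaidyan et al., 2026]. Without them the iterates may escape to infinity. For stochastic gradients, [Patel et al., 2022] show under local assumptions that this is the only way to fail.

Faster growth is usually handled by changing the algorithm. One can use random truncations ([Chen and Zhu, 1986], [Lelong, 2013]), expanding projections ([Andradóttir, 1995], [Andrieu and Vihola, 2014]) or adaptive steps ([Kamal, 2010]). In [Lelong, 2005], random truncations are studied side by side with the projection on a fixed closed convex set $H$. The convergence theorem and the central limit theorems for the latter algorithm assume (1) along the iterates, whatever $H$ is.

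When $H$ is bounded, (1) is only a local assumption. I ask how much of this stabilising effect survives when $H$ is unbounded. The table gives the critical growth in some typical cases, with $r=|\theta-\theta^*|$.

| Constraint set | Mean field, when the noise grows at most linearly | Root mean square of $U$ |
|---|---|---|
| several recession directions | $r(\log r)^\alpha$ | $r(\log r)^\alpha$, exact constant |
| one direction, width $r/(\log r)^s$ | $r(\log r)^{\alpha+(2\alpha-1)s}$ | $r(\log r)^{\alpha+\min((2\alpha-1)s,\,1/2)+o(1)}$ |
| paraboloid | $r^{\alpha+1/2}$ | $r(\log r)^{\alpha+1/2}$, refined by an integral test |
| half-cylinder | $r^{2\alpha}$ | same test |
| half-line | no restriction | same test |

Theorem 2 treats the mean field for every set with one recession direction, without any regularity assumption on the set. Theorem 3 gives the integral test, and Theorem 4 treats the remaining sets. I know of no earlier result in which the admissible growth is determined by the shape of $H$.

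The convergence statements extend the central limit theorem beyond (1), in some cases to polynomially superlinear mean fields. The examples show where such extensions stop. They are all linear with Gaussian noise near the root, so no local assumption can exclude them.

## 2 Robbins Monro algorithms with projection on an unbounded set

### 2.1 Presentation

Let $H\subset\mathbb R^d$ be closed, convex and unbounded, and let $\Pi$ be the Euclidean projection on $H$. We place the origin at the root $\theta^*\in H$. For a deterministic $\theta_0\in H$ and independent copies $Z_n$ of $Z$, let
$$\theta_{n+1}=\Pi\big(\theta_n-\gamma_{n+1}U(\theta_n,Z_{n+1})\big),\qquad \gamma_n=\frac{\gamma}{(n+1)^\alpha},\quad \gamma>0,\quad \tfrac12<\alpha\le1. \tag{2}$$
Put $u(\theta)=\mathbb E\,U(\theta,Z)$ and $S(\theta)=(\mathbb E|U(\theta,Z)|^2)^{1/2}$. The problem is called *admissible* if the following two hypotheses hold.

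**(H1.1)** $u$ is continuous on $H$, $u(0)=0$, and $\langle\theta,u(\theta)\rangle>0$ for $\theta\in H\setminus\{0\}$.

**(H1.2)** $S$ is bounded on bounded subsets of $H$.

We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$, and
$$\mathcal D=\{|\theta_n|\to\infty\},\qquad L_n=\log|\theta_n|,\qquad m_n=\gamma_{n+1}S(\theta_n)/|\theta_n|.$$
Growth conditions always refer to $|\theta|\to\infty$ in $H$. The letter $C$ denotes a finite constant which may change from line to line. In pathwise arguments it may depend on the path, but never on the time indices.

The recession cone $H^\infty=\{v: tv\in H\ \forall t\ge0\}$ is closed and convex, and $H+H^\infty\subset H$. It contains every cluster point of $x/|x|$ as $|x|\to\infty$ in $H$. We call $H$ *thin* if $H^\infty$ is a half-line and *wide* otherwise.

The inequality $\langle y-\Pi y,x-\Pi y\rangle\le0$ for $x\in H$, applied to $x=0$ and to $x=\Pi y+v$, gives
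$$|\Pi y|^2\le\langle y,\Pi y\rangle,\qquad \langle\Pi y,v\rangle\ge\langle y,v\rangle\quad(v\in H^\infty). \tag{3}$$

### 2.2 Convergence and the central limit theorem

The next result reduces everything to the probability of $\mathcal D$. Its first part is the analogue for (2) of the alternative in [Patel et al., 2022]. Its second part is an application of [Fort, 2015].

**Theorem 1.** *For an admissible problem, $\theta_n\to0$ almost surely outside $\mathcal D$. Suppose moreover that $\mathbb P(\mathcal D)=0$ and that the following hypotheses hold.*

**(H1.3)** *$0$ is interior to $H$, $u$ is $C^2$ near $0$, and $A=Du(0)$ is symmetric. The matrix $Q$, equal to $A$ if $\alpha<1$ and to $A-I/(2\gamma)$ if $\alpha=1$, is positive definite.*

**(H1.4)** *Some moment of $U(\theta,Z)$ of order greater than 2 is bounded near $0$, and the covariance of $U(\theta,Z)$ tends to a positive definite matrix $\Sigma$ as $\theta\to0$.*

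*Then there are almost surely finitely many projections, and $\theta_n/\sqrt{\gamma_n}$ converges in distribution to $\mathcal N\big(0,\int_0^\infty e^{-Qt}\Sigma e^{-Qt}dt\big)$.*

*Proof.* Since $|\Pi y|\le|y|$,
$$\mathbb E_n|\theta_{n+1}|^2\le|\theta_n|^2-2\gamma_{n+1}\langle\theta_n,u(\theta_n)\rangle+\gamma_{n+1}^2S(\theta_n)^2. \tag{4}$$
Apply Proposition 1 (Appendix A) with $V_n=1+|\theta_n|^2$, $B_n=\Omega$, $a_n=1+\gamma_{n+1}^2S(\theta_n)^2$ and $I_n=\{V_n\le R\}$. If $I_n$ occurs infinitely often, there are arbitrarily large $n$ such that $V_k\le2R\prod_{j=n}^{k-1}a_j$ for all $k\ge n$. For such an $n$ large enough, (H1.2), $\sum\gamma_j^2<\infty$ and an induction on $k$ give $V_k\le4R$ for all $k\ge n$. Hence the sequence is almost surely bounded outside $\mathcal D$.

On that event the last term of (4) is summable. By [Robbins and Siegmund, 1971], $|\theta_n|$ then converges and $\sum\gamma_{n+1}\langle\theta_n,u(\theta_n)\rangle<\infty$. By (H1.1) the limit is $0$.

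A step modified by the projection ends on $\partial H$, so under (H1.3) there are finitely many such steps. For a small $q>0$ we can therefore write
$$\theta_{n+1}=\theta_n-\gamma_{n+1}u(\theta_n)+\gamma_{n+1}(e_{n+1}+e'_{n+1}),\qquad e_{n+1}=\big(u(\theta_n)-U(\theta_n,Z_{n+1})\big)\mathbf 1_{|\theta_n|\le q}.$$
The $e_n$ are martingale increments with a bounded moment of order greater than 2, and their conditional covariances tend almost surely to $\Sigma$. Almost surely, $e'_n=0$ for large $n$. For an almost surely convergent recursion with these properties and (H1.3), the stated limit is a special case of [Fort, 2015, Theorem 2.1]. □

Fix $a>1/(2\gamma)$ and let $G$ be a standard Gaussian vector of $\mathbb R^d$. A *counterexample* is an admissible problem such that $U(\theta,Z)=a\theta+G$ near $0$ and $\mathbb P(\mathcal D)>0$ for every $\theta_0\in H$. If $0$ is interior to $H$, a counterexample satisfies (H1.3) and (H1.4), and yet its normalised iterates are not tight.

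## 3 Projection on a thin set

In this section $H^\infty=\mathbb R_+\nu$ with $|\nu|=1$. Define the sections and the width of $H$ by
$$K_t=\{z\perp\nu:\ t\nu+z\in H\},\qquad w(t)=\operatorname{diam}K_t .$$
The sections are convex and increase with $t$. For $0<t\le t'$ we have $0\in K_t$ and $(t/t')K_{t'}\subset K_t$. Moreover $x/|x|\to\nu$ at infinity in $H$. Therefore, on $(0,\infty)$,
$$w\text{ is finite and nondecreasing, and } w(t)/t \text{ is nonincreasing with limit } 0. \tag{5}$$

Unless $H$ is a half-line, $w$ is positive on $(0,\infty)$, and we put
$$N(r)=\int_0^r\frac{t\,dt}{w(\max(t,1))^2},\qquad \Gamma(r)=w(r)N(r)^\alpha .$$
From (5), for $r\ge1$,
$$\tfrac12\le N(r)\,\frac{w(r)^2}{r^2}\le1+\log r. \tag{6}$$
In particular $N(r)\to\infty$ and $\Gamma(r)/r\ge N(r)^{\alpha-1/2}/\sqrt2\to\infty$.

A *symmetric half-cylinder* is a set $\{t\nu+z:t\ge-t_*,\ z\in K\}$, where $t_*\ge0$ and $K=-K\ne\{0\}$ is a compact convex subset of $\nu^\perp$.

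### 3.1 A critical growth for the mean field

**Theorem 2.** *Let $H$ be thin.*

*(i) Consider an admissible problem such that*

**(H2.1)** $\mathbb E|U(\theta,Z)-u(\theta)|^2=O(|\theta|^2)$,

**(H2.2)** $\limsup\ \gamma|u(\theta)|/\Gamma(|\theta|)<2^{1-\alpha}$.

*Then $\theta_n\to0$ almost surely. If $H$ is a symmetric half-cylinder, $2^{1-\alpha}$ can be replaced by $2^\alpha$. If $H$ is a half-line, (H2.2) can be dropped.*

*(ii) If $H$ is not a half-line, there is a counterexample $U(\theta,Z)=u(\theta)+G$ with $u$ of class $C^\infty$ and $\limsup\gamma|u(\theta)|/\Gamma(|\theta|)\le2^\alpha$.*

**Remark 1.** The two constants differ by the factor $2^{2\alpha-1}\le2$. If $w(t)\asymp t^\eta$ with $0\le\eta<1$, then $\Gamma(r)\asymp r^{1+(2\alpha-1)(1-\eta)}$.

For a symmetric half-cylinder of width $w$ the result is exact. All admissible problems satisfying (H2.1) and $\limsup|u(\theta)|/|\theta|^{2\alpha}\le c$ converge if and only if $\gamma c\,w^{2\alpha-1}<1$.

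#### 3.1.1 Proof of convergence

Let $\lambda=1/2$ for a symmetric half-cylinder and $\lambda=1$ otherwise. Take $B_n=\{|\theta_n|\ge R\}$ with $R$ large.

If $H$ is a half-line, Proposition 2(iii) (Appendix B) gives $\mathbb E_n[|\theta_{n+1}|^2\mathbf 1_{B_{n+1}}]\le(1+Cn^{-2\alpha})|\theta_n|^2$ on $B_n$. Proposition 1 then shows that $\mathbb P(\mathcal D)=0$.

Assume now that $H$ is not a half-line. The constant in (H2.2) is $c_\lambda=2^{1-\alpha}\lambda^{1-2\alpha}$. Choose $\varepsilon>0$, $c<c_\lambda$ and $R$ so that $(1+\varepsilon)\gamma|u(\theta)|\le c\,\Gamma(|\theta|)$ for $|\theta|\ge R$. On $B_n$ write
$$r=|\theta_n|,\qquad N_n=N(r),\qquad f_n=\frac{w(r)}r\le1,\qquad \kappa_n=\frac{(1+\varepsilon)\gamma_{n+1}|u(\theta_n)|}{w(r)}\le c\Big(\frac{N_n}n\Big)^\alpha .$$
By Proposition 2(iii) and (H2.1),
$$\mathbb E_n\big[|\theta_{n+1}|^2\mathbf 1_{B_{n+1}}\big]\le r^2+w(r)^2\min\big(\kappa_n^2,\ 2\lambda\kappa_n+\lambda^2\kappa_n^2f_n^2\big)+Cn^{-2\alpha}r^2. \tag{7}$$
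A minimum of two numbers is at most their geometric mean with weights $1/\alpha-1$ and $2-1/\alpha$. Thus
$$\min(\kappa_n^2/2,\ \lambda\kappa_n)\le(\kappa_n/c_\lambda)^{1/\alpha}\le\rho N_n/n,\qquad \rho=(c/c_\lambda)^{1/\alpha}<1. \tag{8}$$

We first apply Proposition 1 to $V_n=|\theta_n|^2$. By (7) we can take
$$a_n=\min\big(1+\kappa_n^2f_n^2,\ (1+\lambda\kappa_nf_n^2)^2\big)+Cn^{-2\alpha}.$$
By (8) and (6),
$$\tfrac12\log a_n\le f_n^2\min(\kappa_n^2/2,\lambda\kappa_n)+Cn^{-2\alpha}\le\rho(1+L_n)/n+Cn^{-2\alpha}.$$
The discrete Gronwall lemma yields $L_n=O(n^\rho)$ almost surely on $\mathcal D$. Hence, on $\mathcal D$,
$$\kappa_nf_n^2\le c\,(N_nf_n^2/n)^\alpha\longrightarrow0. \tag{9}$$

We now change the Lyapunov function. The map $x\mapsto N(\sqrt x)$ is concave, vanishes at $0$, and has slope $1/(2w(r)^2)$ at $x=r^2$. Bounding it by its tangent and using (7) and (6), we get $\mathbb E_n[N(|\theta_{n+1}|)\mathbf 1_{B_{n+1}}]\le a'_nN_n$ on $B_n$, where
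$$a'_n=1+N_n^{-1}\min\Big(\frac{\kappa_n^2}2,\ \lambda\kappa_n\big(1+\tfrac12\lambda\kappa_nf_n^2\big)\Big)+Cn^{-2\alpha}.$$
On $\mathcal D$, (8) and (9) give $a'_n\le1+(\rho+o(1))/n$. By Proposition 1, $N_n=O(n^{\rho'})$ for some $\rho'<1$. The first term of the minimum now gives
$$a'_n-1\le Cn^{\rho'(2\alpha-1)-2\alpha},$$
which is summable. By Proposition 1 again, $N_n$ is almost surely bounded on $\mathcal D$. Since $N(r)\to\infty$, we have $\mathbb P(\mathcal D)=0$, and Theorem 1 concludes. □

#### 3.1.2 Construction of the counterexample

We build a path which crosses $H$ from side to side, each step being almost orthogonal to the current position. Each crossing then adds about $w^2$ to the squared norm, and so about $1/2$ to $N$.

Fix $b\in(1/2,\alpha)$. Let $\tau_0=1$ and $\tau_{j+1}=\tau_j+w(\tau_j)$, so that $\tau_j\to\infty$ and $\tau_{j+1}/\tau_j\to1$. For each $j$ choose two points of $K_{\tau_j}$ at distance $w(\tau_j)$.

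Start from $x_0=R\nu$ with $R$ large. Suppose that $x_n=t_n\nu+z_n\in H$, with $z_n\perp\nu$, has norm $r_n\ge R$. Let $j=j(n)$ satisfy $\tau_{j+1}\le r_n<\tau_{j+2}$. Among the two chosen points of $K_{\tau_j}$, let $z_{n+1}$ be one farthest from $z_n$. Define $x_{n+1}=t_{n+1}\nu+z_{n+1}$ by
$$\langle x_n,x_n-x_{n+1}\rangle=\mu_nr_n,\qquad \mu_n=N(r_n)^{-b}. \tag{10}$$
This means that $t_{n+1}=t_n+\big(\langle z_n,z_n-z_{n+1}\rangle-\mu_nr_n\big)/t_n$.

Write $w_n=w(r_n)$. The following estimates hold uniformly as $r_n\to\infty$.

- By (5), $w(\tau_j)\sim w_n$.
- By (6), $\mu_nr_n/w_n^2\le\sqrt2\,N(r_n)^{1/2-b}/w(1)\to0$.
- The points $0$, $z_n$ and $z_{n+1}$ lie in $K_{r_n}$. Hence $r_n-t_n$ and $t_{n+1}-t_n$ are both $O(w_n^2/r_n)=o(w_n)$.

It follows that $t_{n+1}\ge\tau_{j+1}-o(w_n)\ge\tau_j$, so $x_{n+1}\in H$. Moreover $w(\tau_j)/2\le|z_{n+1}-z_n|\le w_n$, and by (10)
$$r_{n+1}^2-r_n^2=|x_{n+1}-x_n|^2-2\mu_nr_n=|z_{n+1}-z_n|^2+o(w_n^2). \tag{11}$$
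If $R$ is large, this quantity lies between $w_n^2/5$ and $2w_n^2$. The construction therefore continues for ever, and $r_n$ increases to infinity.

Since $r_{n+1}-r_n=o(w_n)$, the number of steps spent with a given index $j$ tends to infinity with $j$. Thus $j(n)=j(n-1)$ outside a set of integers of density zero, and for these $n$ we have $|z_{n+1}-z_n|=w(\tau_j)$. By (5), $N(r_{n+1})-N(r_n)\sim(r_{n+1}^2-r_n^2)/(2w_n^2)$. Summing with the help of (11) gives
$$N(r_n)\sim n/2 .$$
Consequently, for large $n$, we have $\mu_n\ge n^{-b}$ and, by (6),
$$r_{n+1}-r_n\ge\frac{w_n^2}{11r_n}\ge\frac{w(1)}{11\sqrt{2N(r_n)}}\ge n^{-b}.$$

Proposition 3 (Appendix C) applies with $y_n=x_{n+1}$ and provides a counterexample. Outside the balls of that proposition, $|u(\theta)|=a|\theta|=o(\Gamma(|\theta|))$. On the ball centred at $x_n$ we have $r_{n-1}\le|\theta|\le r_{n+1}$, so $\Gamma(|\theta|)\sim w_n(n/2)^\alpha$. On this ball,
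$$\gamma|u(\theta)|\le\max\big(\gamma a|\theta|,\ (1+o(1))n^\alpha w_n\big)\le(2^\alpha+o(1))\,\Gamma(|\theta|).\qquad\square$$

### 3.2 A critical growth for the second moment

Condition (1) does not distinguish between the mean field and the noise. If we keep this form of hypothesis, the gain is much smaller. A skewed noise can push the iterates along $\nu$ at almost every step, and balance this by rare jumps backwards.

Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing, with $h(L)=O(L^\varepsilon)$ for every $\varepsilon>0$. Put
$$J(h)=\int_1^\infty\frac{dL}{L\,h(L)} .$$

**Theorem 3.** *Let $H$ be thin, with $w(t)=O(t/(\log t)^s)$ for some $s>0$.*

*(i) Consider an admissible problem such that*

**(H3.1)** *$S(\theta)=O(|\theta|(\log|\theta|)^\beta)$ for some $0<\beta<\alpha+(2\alpha-1)s$,*

**(H3.2)** $S(\theta)^2=O\big(|\theta|^2(\log|\theta|)^{2\alpha+1}h(\log|\theta|)\big)$.

*If $J(h)=\infty$, then $\theta_n\to0$ almost surely.*

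*(ii) If $J(h)<\infty$, there is a counterexample which satisfies (H3.2) and has $u(\theta)=a\theta$ everywhere.*

**Remark 2.** If $s>1/(4\alpha-2)$, then (H3.2) implies (H3.1). In that case (H3.2) guarantees convergence if and only if $J(h)=\infty$. This covers paraboloids, half-cylinders and half-lines.

If $w(t)\asymp t/(\log t)^s$, then $\Gamma(r)\asymp r(\log r)^{\alpha+(2\alpha-1)s}$. Theorems 2(ii) and 3 then show that the critical exponent $\beta$ for the bound $S(\theta)=O(|\theta|(\log|\theta|)^\beta)$ is $\alpha+\min((2\alpha-1)s,1/2)$.

#### 3.2.1 Proof of convergence

We first show that an escaping path must have $L_n=n^{1+o(1)}$. We then show that such a path cannot avoid a large fall. All pathwise statements below hold almost surely on $\mathcal D$.

*An upper bound.* Apply Proposition 1 with
$$V_n=|\theta_n|,\qquad B_n=\{|\theta_n|\ge1\},\qquad a_n=(1+m_n^2)^{1/2}, \tag{12}$$
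as Proposition 2(i) allows. By (H3.1), $\Lambda_k=\max(2,L_0,\dots,L_k)$ satisfies $\Lambda_k\le C+Ck\log\Lambda_k$. Hence
$$L_k=O(k^{1+\varepsilon})\quad\text{for every }\varepsilon>0. \tag{13}$$

*A lower bound.* Let $P(b)$ be the statement that, almost surely on $\mathcal D$, $L_n\ge n^b$ for all large $n$. We prove it for every $b\in(0,1)$.

First let $2\beta b<2\alpha-1$. Use (12) with $I_n=\{L_n<n^b\}$. Suppose that $I_n$ occurs infinitely often, and take a large $n$ given by Proposition 1. As long as $L_j\le2n^b$ for $n\le j<k$, we have
$$L_k\le n^b+\log2+Cn^{2\beta b}\sum_{j\ge n}j^{-2\alpha}\le2n^b .$$
By induction the path is bounded, which is impossible on $\mathcal D$. So $P(b)$ holds for small $b$.

By (H3.1) we can fix $q\in(1/\alpha,2)$, close to $1/\alpha$, such that
$$\omega:=\beta q-s(2-q)<1 .$$
Assume $P(b)$. Put $B_n=\{L_n\ge n^b\}$ and $p_n=\mathbb P_n(B_{n+1}^c)$. By the conditional Borel–Cantelli lemma, $\sum p_n<\infty$ on $\mathcal D$.

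For large $n$, on $B_n\cap B_{n+1}$, the angle between $\theta_n$ and $\theta_{n+1}$ is acute and has sine at most $Cn^{-bs}$, by (19) in Appendix B. Also $\min(m^2,m\delta)\le m^q\delta^{2-q}$ for $m,\delta\ge0$. Proposition 2(ii) therefore allows us to use Proposition 1 with $V_n=|\theta_n|$ and
$$a_n=1+Cm_n^q\,n^{-bs(2-q)}+m_n\sqrt{p_n}. \tag{14}$$

Fix $\eta>0$ with $\eta s(2-q)<1-\omega$. Let $b<b'<1$ with $b'\le(1+\eta)b$, and take $I_n=\{L_n<n^{b'}\}$. Suppose that $L_j\le2n^{b'}$ for $n\le j<k$. For the second term of (14), use (H3.1) and $\alpha q>1$. For the third, use (H3.2) and the Cauchy–Schwarz inequality. For any $\varepsilon>0$ this gives
$$\sum_{j=n}^{k-1}\log a_j\le Cn^{b'\beta q-bs(2-q)}+Cn^{b'(\alpha+1/2+\varepsilon)+1/2-\alpha}.$$
Both exponents are smaller than $b'$ when $\varepsilon$ is small. The same induction as above proves $P(b')$. Since $\eta$ does not depend on $b$, every $b<1$ is reached in finitely many steps.

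*The falls.* Choose $b<1$ close to $1$ and $\varepsilon$ small, so that $(1+\varepsilon)\beta q-bs(2-q)<b$. Use (14) for this $b$. By (13) and $P(b)$,
$$\sum_{j<k}m_j^q\,j^{-bs(2-q)}=o(k^b)=o(L_k),$$
where sums start from a large fixed index. Proposition 1 then gives, for large $k$,
$$L_k\le T_k:=2\sum_{j<k}\ell_j,\qquad \ell_j=\log(1+m_j\sqrt{p_j}).$$
Thus $T_k\to\infty$, and $\ell_k=O(\log T_k)$ by (H3.1).

Let $k_i$ be the first $k$ with $T_k\ge2^i$, and call $\{k_i,\dots,k_{i+1}-1\}$ the $i$-th block. Put $h_i=h(2^{i+1})$ and $y_i=k_i/2^i$, and let $P_i$ be the sum of the $p_j$ over this block. Since $T_{k_i}=2^i+O(i)$, for large $i$ we have
$$\sum_{\text{block }i}\ell_j\ge2^{i-2},\qquad m_j^2\le Cj^{-2\alpha}2^{i(2\alpha+1)}h_i\quad\text{in block } i. \tag{15}$$
There are three kinds of blocks.

(a) Suppose $y_i\ge1$. From $\ell_j\le m_j\sqrt{p_j}$, (15) and the Cauchy–Schwarz inequality,
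$$2^{2i}\le Ck_i^{1-2\alpha}2^{i(2\alpha+1)}h_iP_i=C\,2^{2i}y_i^{1-2\alpha}h_iP_i .$$

(b) Suppose $y_i<1$ and $k_{i+1}\le4k_i$. From $\ell_j\le C(m_j^2p_j)^{1/3}$, (15) and Hölder's inequality,
$$2^{3i}\le Ck_i^2\,k_i^{-2\alpha}2^{i(2\alpha+1)}h_iP_i=C\,2^{3i}y_i^{2-2\alpha}h_iP_i .$$

(c) Suppose $y_i<1$ and $k_{i+1}>4k_i$. Then $y_{i+1}>2y_i$.

In cases (a) and (b) we obtain $P_i\ge1/(Ch_i)$.

The quantity $\min(\log_2y_i,1)$ is bounded above. It increases by at least $1$ across a block of kind (c), and decreases by at most $1$ across any block. Hence at least $M/2-C$ of the first $M$ blocks are of kind (a) or (b). Since $h$ is nondecreasing, there is an integer $i_0$ such that
$$\sum_jp_j\ge\frac1C\sum_{i\ge1}\frac1{h_{2i+i_0}} .$$
The right-hand side is infinite because $J(h)=\infty$. This contradicts $\sum p_j<\infty$, so $\mathbb P(\mathcal D)=0$. □

#### 3.2.2 Construction of the counterexample

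Let $t=\langle\theta,\nu\rangle$. For $t<e$ put $U=a\theta+G$. For $t\ge e$ put $L=\log t$ and
$$U(\theta,Z)=a\theta+G-t\,M(L)\,\xi\,\nu,\qquad M(L)=a+1+2L^\alpha/\gamma. \tag{16}$$
With $p(L)=1/(2Lh(L))$, the variable $\xi$ equals $1$ with probability $1-p(L)$ and $1-1/p(L)$ otherwise. It is generated from a uniform component of $Z$ independent of $G$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2\le2Lh(L)$. Hence $u(\theta)=a\theta$, the problem is admissible, and (H3.2) holds.

Let $t_n=\langle\theta_n,\nu\rangle$ and suppose that $t_n\ge e^{n+2}$. If $\xi_{n+1}=1$ and $|G_{n+1}|\le e^{n+2}$, then (3) gives
$$t_{n+1}\ge t_n\big(1-(a+1)\gamma_{n+1}+\gamma_{n+1}M(\log t_n)\big)\ge3t_n\ge e^{n+3}.$$
The conditional probability that this fails is at most $p(n+2)+\mathbb P(|G|>e^{n+2})$. This is summable since $J(h)<\infty$.

Choose $n_1\ge1$ such that the sum from $n_1$ on is less than $1$. By (3) and the Gaussian term, $t_{n_1}\ge e^{n_1+2}$ with positive probability, whatever $\theta_0$ is. Hence $\mathbb P(\mathcal D)>0$. □

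## 4 Projection on a wide set

Let $\varphi\in(0,\pi]$ be the largest angle between two nonzero vectors of $H^\infty$. For $\psi\in[0,\pi]$ and $m\ge0$ define
$$\Phi_\psi(m)=\max_{0\le\chi\le\psi}(\cos\chi+m\sin\chi)=\begin{cases}\sqrt{1+m^2}&\text{if }\arctan m\le\psi,\\ \cos\psi+m\sin\psi&\text{otherwise.}\end{cases}$$
For $\psi>0$ put
$$c(\alpha,\psi)=\min_{m>0}\frac{m}{(\log\Phi_\psi(m))^\alpha}. \tag{17}$$
Since $\Phi_\psi(m)\le\sqrt{1+m^2}$ and $\alpha>1/2$, the ratio tends to infinity as $m\to0$ and as $m\to\infty$, uniformly in $\psi$. The minimum is therefore attained. It is positive, continuous and nonincreasing in $\psi$, and it tends to infinity as $\psi\to0$.

**Theorem 4.** *Let $H$ be wide.*

*(i) For an admissible problem, $\theta_n\to0$ almost surely as soon as*

**(H4.1)** $\displaystyle\limsup\frac{\gamma S(\theta)}{|\theta|(\log|\theta|)^\alpha}<c(\alpha,\varphi)$.

*(ii) There is a counterexample for which this upper limit equals $c(\alpha,\varphi)$. If $H$ contains no line, it can be taken of the form $u(\theta)+G$ with $u$ of class $C^\infty$.*

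**Remark 3.** For $\alpha=1$ and $\varphi=\pi$, the minimum in (17) is about $2.485$ and is attained at $m\approx1.98$. A recession cone of angle greater than $\arctan m\approx63^\circ$ thus gives the same threshold as no constraint at all.

### 4.1 Proof of convergence

Choose $c<c(\alpha,\varphi)$ larger than the upper limit in (H4.1). On $\mathcal D$ we have $m_n\le c(L_n/n)^\alpha$ for large $n$. We use Proposition 1 with $V_n=|\theta_n|$ and $B_n=\{|\theta_n|\ge R\}$.

If $\varphi\ge\pi/2$, put $\psi=\varphi$ and $a_n=\sqrt{1+m_n^2}=\Phi_\psi(m_n)$.

Otherwise choose $\varphi<\psi_0<\psi<\pi/2$ with $c<c(\alpha,\psi)$. For $R$ large, any two points of $H$ of norm at least $R$ make an angle at most $\psi_0$. By Proposition 2(i) and (ii) we can take
$$a_n=\min\big(\sqrt{1+m_n^2},\ \Phi_{\psi_0}(m_n)+m_n\sqrt{p_n}\big),\qquad p_n=\mathbb P_n(B_{n+1}^c).$$
On $\mathcal D$, the conditional Borel–Cantelli lemma gives $p_n\to0$. For $m\le\tan\psi$ we have $\sqrt{1+m^2}=\Phi_\psi(m)$. For $m>\tan\psi$,
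$$\frac{\Phi_\psi(m)-\Phi_{\psi_0}(m)}m\ge\int_{\psi_0}^\psi\Big(\cos\chi-\frac{\sin\chi}{\tan\psi}\Big)d\chi>0 .$$

In all cases, then, $a_n\le\Phi_\psi(m_n)$ for large $n$ on $\mathcal D$. By (17),
$$\log a_n\le\rho L_n/n,\qquad \rho=(c/c(\alpha,\psi))^{1/\alpha}<1 .$$
Proposition 1 and Gronwall's lemma give $L_n=O(n^\rho)$. It follows that
$$\log a_n\le m_n^2/2\le CL_n\,n^{-1-(1-\rho)(2\alpha-1)}.$$
A second use of Gronwall's lemma shows that $L_n$ is bounded. Hence $\mathbb P(\mathcal D)=0$. □

### 4.2 Construction of the counterexample

Let $m$ be a minimiser in (17) for the angle $\varphi$. Put $\Phi=\Phi_\varphi(m)>1$ and $\ell=\log\Phi$, so that $c(\alpha,\varphi)=m/\ell^\alpha$. In view of (i), it is enough to find a counterexample whose upper limit is at most $m/\ell^\alpha$.

#### 4.2.1 The case $\varphi<\pi$

This is the case in which $H$ contains no line. Let $\psi=\min(\varphi,\arctan m)$, and take unit vectors $v_0,v_1\in H^\infty$ making the angle $\psi$. In their plane, let $v_i^\perp$ be the unit vector orthogonal to $v_i$ on the side of $v_{1-i}$. Put $\bar y_i=v_i+mv_i^\perp$.

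The projection of $\bar y_i$ on $H^\infty$ is $\Phi v_{1-i}$. Indeed, if $\psi=\arctan m$, these two points coincide. Otherwise $\Phi v_{1-i}$ is the projection of $\bar y_i$ on the circular cone with axis $v_i$ and half-angle $\varphi$. That cone contains $H^\infty$, and $\Phi v_{1-i}\in H^\infty$.

The sets $H/\zeta$ decrease to $H^\infty$ as $\zeta\to\infty$. The projections of $\bar y_i$ on these sets are bounded, and each of their cluster points is a nearest point of $H^\infty$. Therefore
$$\Pi(\zeta\bar y_i)/\zeta\longrightarrow\Phi v_{1-i}\qquad(\zeta\to\infty). \tag{18}$$

Start from $x_0=Rv_0$. With $i=n\bmod2$, define
$$\zeta_n=\frac{|x_n|^2-|x_n|}{\langle x_n,\bar y_i\rangle},\qquad y_n=\zeta_n\bar y_i,\qquad x_{n+1}=\Pi y_n ,$$
so that $\langle x_n,x_n-y_n\rangle=|x_n|$.

Since $\langle v_i,\bar y_i\rangle=1$, the ratio $\zeta_n/|x_n|$ is close to $1$ when $|x_n|$ is large and $x_n/|x_n|$ is close to $v_i$. Fix a small $\varepsilon$ and then a large $R$. By (18) and induction, $x_n/|x_n|$ stays within $\varepsilon$ of $v_{n\bmod 2}$, and $|x_{n+1}|\ge\sqrt\Phi\,|x_n|$. So $|x_n|\to\infty$, and (18) gives
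$$\frac{x_n}{|x_n|}-v_{n\bmod2}\to0,\qquad \frac{|x_{n+1}|}{|x_n|}\to\Phi,\qquad \frac{|x_n-y_n|}{|x_n|}\to m .$$

In particular $\log|x_n|\sim n\ell$. Proposition 3 provides a counterexample with $\gamma|u(\theta)|\le(m+o(1))n^\alpha|x_n|$ on the $n$-th ball and $u(\theta)=a\theta$ outside the balls. This is the required bound.

#### 4.2.2 The case $\varphi=\pi$

Here $H^\infty$ contains a line $\mathbb R\nu$ with $|\nu|=1$. By (3), $\Pi$ preserves $t=\langle\theta,\nu\rangle$. Also $\Phi^2=1+m^2$.

Let $\xi$ be centred, independent of $G$, and such that $1+\xi=\pm\Phi$. Then $\mathbb E\xi^2=m^2$. Put $U=a\theta+G$ for $|t|<e$. For $|t|\ge e$, use the formula for $U$ in (16) with this $\xi$, with $L=\log|t|$ and with
$$M(L)=\frac{(L/\ell)^\alpha}\gamma+\frac{a+1}{\Phi-1}.$$
The problem is admissible, and its upper limit in (H4.1) is at most $m/\ell^\alpha$.

Suppose that $n$ is large and $|t_n|\ge\Phi^{n+2}$. Then $\kappa=\gamma_{n+1}M(\log|t_n|)$ is at least $1+\gamma_{n+1}(a+1)/(\Phi-1)$. For both values of $\xi$,
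$$|1+\kappa\xi|\ge\Phi+(\kappa-1)(\Phi-1)\ge\Phi+(a+1)\gamma_{n+1}.$$
Hence $|t_{n+1}|\ge\Phi|t_n|$ whenever $|G_{n+1}|\le\Phi^{n+2}$. The probabilities of failure are summable, and we conclude as in Section 3.2.2. □

**Remark 4.** When $H$ contains the line $\mathbb R\nu$, Proposition 3 also applies to $x_n=(-2)^n\nu$ and $y_n=x_{n+1}$. So every wide set carries a counterexample with additive Gaussian noise and $|u(\theta)|=O(|\theta|(\log|\theta|)^\alpha)$.

## 5 Conclusion

Projecting on a wide set changes at most the constant in the critical growth. Projecting on a thin set can allow a polynomially superlinear mean field, and the gain increases as the set gets thinner and as the steps decrease faster. A bound on the second moment alone can only be improved by a power of the logarithm.

Some questions remain open. For a general thin set, the critical constant of Theorem 2 is only located between $2^{1-\alpha}$ and $2^\alpha$. I do not treat a polynomially superlinear mean field combined with a superlinear noise. Finally, the mean fields built in Proposition 3 are not required to be gradients of convex functions, and the thresholds for that smaller class may be higher.

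## A A comparison result

**Proposition 1.** *Let $V_n\ge0$ and $a_n>0$ be finite $\mathcal F_n$-measurable variables, and let $B_n,I_n\in\mathcal F_n$. Suppose that, for all $n$ beyond a deterministic index,*
$$V_n>0\quad\text{and}\quad\mathbb E_n[V_{n+1}\mathbf 1_{B_{n+1}}]\le a_nV_n\qquad\text{on }B_n .$$
*Then, almost surely on the event that $B_n$ holds for all large $n$ and $I_n$ holds infinitely often, there are infinitely many $n$ such that $I_n$ holds and*
$$V_k\le2V_n\prod_{j=n}^{k-1}a_j\qquad\text{for all }k\ge n .$$

When $I_n$ is not specified, we take $I_n=\Omega$.

*Proof.* Fix a large $n$. For $k\ge n$, let $M_k$ equal $V_k/(V_na_n\cdots a_{k-1})$ on $B_n\cap\dots\cap B_k$ and $0$ elsewhere. This is a nonnegative supermartingale with $M_n\le1$. By the maximal inequality, the event $E_n=\{\sup_kM_k\le2\}$ satisfies $\mathbb P_n(E_n)\ge1/2$.

Let $E^{(l)}=\bigcup_{n\ge l}(I_n\cap E_n)$. For $n\ge l$ we have $\mathbb P_n(E^{(l)})\ge\frac12\mathbf 1_{I_n}$. By Lévy's zero-one law, the left-hand side tends almost surely to $\mathbf 1_{E^{(l)}}$. So every $E^{(l)}$ holds almost surely on the event that $I_n$ occurs infinitely often. □

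## B One step of the projected algorithm

We begin with a geometric fact. Let $H$ be thin and put $H_+=\{x\in H:\langle x,\nu\rangle\ge0\}$. The set $H\setminus H_+$ is bounded. For every $\varepsilon>0$, if $\theta\in H$ has a large enough norm $r$, then
$$\operatorname{dist}(x,\mathbb R_+\theta)\le(1+\varepsilon)\,w(r)\max(1,|x|/r)\qquad\text{for all }x\in H_+ . \tag{19}$$

To see this, we may assume by scaling that $|x|\le r$. Write $\theta=t\nu+z$ and $x=t'\nu+z'$, where $z,z'\in K_r$. For large $r$ we have $0\le t'/t\le r/t\le1+\varepsilon$. The distance is at most $|z'-(t'/t)z|$. If $t'\le t$, this is a distance between two points of $K_r$. Otherwise it is at most $|z'-z|+\varepsilon|z|$. This proves (19).

In particular, for large $r$, two points of $H$ of norm at least $r$ make an acute angle whose sine is at most $2w(r)/r$.

The next proposition is applied conditionally on $\mathcal F_n$, with $\theta=\theta_n$ and $X=-\gamma_{n+1}U(\theta_n,Z_{n+1})$.

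**Proposition 2.** *Let $\theta\in H$ have norm $r>0$. Let $X$ be a random vector with $\mathbb E|X|^2=m^2r^2$ and $\langle\theta,\mathbb EX\rangle\le0$. Put $Y=\theta+X$ and $\theta'=\Pi Y$.*

*(i) $\mathbb E|\theta'|^2\le r^2(1+m^2)$.*

*(ii) Let $B$ be an event of probability $1-p$ on which $\theta'\ne0$ and the angle between $\theta$ and $\theta'$ is at most $\psi<\pi/2$. Then*
$$\mathbb E[|\theta'|\mathbf 1_B]\le r\big(\Phi_\psi(m)+m\sqrt p\big)\le r\big(1+\min(m^2,m\sin\psi)+m\sqrt p\big).$$

*(iii) Let $H$ be thin, with $\lambda=1/2$ for a symmetric half-cylinder and $\lambda=1$ otherwise. Fix $\varepsilon>0$ and put $W=(1+\varepsilon)\lambda w(r)$, $g=|\mathbb EX|$ and $\sigma^2=\mathbb E|X-\mathbb EX|^2$. If $r$ exceeds a constant depending only on $H$ and $\varepsilon$, then*
$$\mathbb E\big[|\theta'|^2\mathbf 1_{\theta'\in H_+}\big]\le r^2+\min\big(g^2,\ 2gW+g^2W^2/r^2\big)+\sigma^2 .$$

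*Proof.* (i) This follows from $|\theta'|\le|Y|$.

(ii) We may assume that $p<1$. Put $v=\theta/r$ and, on $B$, $v'=\theta'/|\theta'|$. Define $\chi\in[0,\psi]$ by $\cos\chi=\mathbb E[\langle v,v'\rangle\mid B]$. By (3), on $B$,
$$|\theta'|\le\langle Y,v'\rangle=r\langle v,v'\rangle+\langle X,v'-v\cos\chi\rangle+\cos\chi\,\langle X,v\rangle .$$
We integrate over $B$. The first term contributes at most $r\cos\chi$. The second contributes at most $rm\sin\chi$, because $\mathbb E[|v'-v\cos\chi|^2\mathbf 1_B]=(1-p)\sin^2\chi$. For the third,
$$\mathbb E[\langle X,v\rangle\mathbf 1_B]\le-\mathbb E[\langle X,v\rangle\mathbf 1_{B^c}]\le rm\sqrt p .$$
This proves the first inequality. The second follows from $\Phi_\psi(m)\le\min(\sqrt{1+m^2},\,1+m\sin\psi)$.

(iii) The bound with $g^2$ is (i). For the other bound we use Asplund's function of $H_+$,
$$F(y)=\max_{x\in H_+}\big(2\langle x,y\rangle-|x|^2\big)=|y|^2-\operatorname{dist}(y,H_+)^2 .$$
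It is nonnegative, and by (3) we have $F(Y)\ge|\theta'|^2$ when $\theta'\in H_+$. The squared distance to a convex set is convex, so Jensen's inequality gives $\mathbb EF(Y)\le F(\mathbb EY)+\sigma^2$.

Let $x\in H_+$ and $\delta=|x-\theta|$. Since $\langle\theta,\mathbb EX\rangle\le0$, (19) yields
$$\langle x,\mathbb EX\rangle\le g\operatorname{dist}(x,\mathbb R_+\theta)\le g(1+\varepsilon)w(r)(1+\delta/r).$$
For $\lambda=1$ we deduce that
$$2\langle x,\mathbb EY\rangle-|x|^2=r^2-\delta^2+2\langle x,\mathbb EX\rangle\le r^2+2gW+g^2W^2/r^2,$$
which is the claim.

Finally, let $H$ be a symmetric half-cylinder of width $w$. If $g\le w/2$, the minimum equals $g^2$ and there is nothing more to prove. Suppose that $g>w/2$, and write $\theta=t\nu+z$ with $|z|\le w/2$.

The projection acts separately on the two components, so
$$|\theta'|^2\mathbf 1_{\theta'\in H_+}\le\langle Y,\nu\rangle_+^2+w^2/4 .$$
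Since $x^2-x_+^2$ is convex, $\mathbb E\langle Y,\nu\rangle_+^2\le\langle\mathbb EY,\nu\rangle_+^2+\sigma^2$. The condition $\langle\theta,\mathbb EX\rangle\le0$ gives $\langle\mathbb EY,\nu\rangle\le t+g|z|/t$. The expectation to be bounded is therefore at most
$$r^2+\big(2g|z|-|z|^2+w^2/4\big)+g^2|z|^2/t^2+\sigma^2 .$$
The bracket increases with $|z|$ on $[0,w/2]$, so it is at most $gw\le2gW$. For large $r$ we also have $|z|/t\le W/r$. □

## C From a sequence of points to a counterexample

The idea that Gaussian noise reaches an unstable region with positive probability is familiar from the divergence of explicit Euler schemes, see [Hutzenthaler et al., 2011].

**Proposition 3.** *Let $1/2<b<\alpha$. Suppose that $x_n\in H$ and $y_n\in\mathbb R^d$ satisfy $|x_n-y_n|=O(|x_n|)$ and, for large $n$,*
$$x_{n+1}=\Pi y_n,\qquad |x_{n+1}|-|x_n|\ge n^{-b},\qquad \langle x_n,x_n-y_n\rangle\ge n^{-b}|x_n| .$$
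*Then there is a counterexample $U=u(\theta)+G$ with $u$ of class $C^\infty$. It satisfies $u(\theta)=a\theta$ outside disjoint balls centred at the $x_n$, of radii $o(n^{-b})$. On the $n$-th ball,*
$$\gamma|u(\theta)|\le\max\big(\gamma a|\theta|,\ (1+o(1))\,n^\alpha|x_n-y_n|\big).$$

*Proof.* Let $\delta_n=n^{-b'}$ with $b<b'<\alpha$. We have $|x_n|\to\infty$. For $n\ge n_1$ with $n_1$ large, the balls $B(x_n,2\delta_n)$ are disjoint, form a locally finite family, and stay away from $0$.

Choose smooth functions $0\le\chi_n\le1$ supported in these balls and equal to $1$ on the closed balls $B(x_n,\delta_n)$. Define
$$u(\theta)=\Big(1-\sum_{n\ge n_1}\chi_n(\theta)\Big)a\theta+\sum_{n\ge n_1}\chi_n(\theta)\,\frac{\theta-y_n}{\gamma_{n+1}} .$$
On the $n$-th ball,
$$\langle\theta,\theta-y_n\rangle\ge n^{-b}|x_n|-2\delta_n\big(|x_n|+|x_n-y_n|\big),$$
which is positive if $n_1$ is large. So the problem is admissible. The bound on $|u|$ holds because $|x_n-y_n|\ge n^{-b}$ and $\delta_n=o(n^{-b})$.

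If $n\ge n_1$ and $|\theta_n-x_n|\le\delta_n$, then $\theta_{n+1}=\Pi(y_n-\gamma_{n+1}G_{n+1})$. Hence $|\theta_{n+1}-x_{n+1}|\le\gamma_{n+1}|G_{n+1}|$.

The event $\{|\theta_{n_1}-x_{n_1}|\le\delta_{n_1}\}$ has positive probability for every $\theta_0$, because $G$ has full support and $\Pi$ is 1-Lipschitz and fixes $x_{n_1}$. It is independent of the event $\{\gamma_n|G_n|\le\delta_n\ \forall n>n_1\}$, which has positive probability since $b'<\alpha$. On the intersection of these two events, $|\theta_n-x_n|\le\delta_n$ for all $n\ge n_1$, and so $|\theta_n|\to\infty$. □
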